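\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}_n}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cls}{B^{\boldsymbol{\gamma}}(A)}
\newcommand{\done}{\hfill$\square$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf A Short Proof of Minimax Optimality for Laguerre Series Estimation in the Varying Coefficient Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the minimax theorem of Benhaddou, Chokri and Pinschenat (2026) for Laguerre least squares in the varying coefficient model. The upper bound rests on a variance computation and uses neither inverse moments of the Gram matrix nor matrix concentration. The lower bound follows from the Cauchy--Schwarz and Jensen inequalities, one coefficient at a time, with no packing and no Fano-type lemma. Both bounds hold for all positive regularities and all values of the memory parameter. The printed upper bound needs repair. No density satisfies its design assumption, so we work under a weaker one. Plain least squares can have infinite risk, so we discard the small eigenvalues of the Gram matrix. With probability tending to one, this leaves the estimator unchanged.

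\medskip
\noindent{\bf Keywords and phrases:} Varying coefficient model, Laguerre series, least squares, spectral cut-off, minimax rate

\noindent{\bf AMS (2000) Subject Classification:} 62G05, 62G20, 62G08
\end{abstract}

\section{Introduction}

Suppose that one observes $(t_i,\mathbf{x}_i,y_i)$, where
\begin{equation}\label{model}
y_i=\sum_{l=1}^r\beta_l(t_i)x_{li}+\sigma\varepsilon_i,\qquad i=1,2,\dots,n.
\end{equation}
The design points $(t_i,\mathbf{x}_i)$ are independent copies of a pair $(t,\bX)$, in which $t$ has a positive density $h$ on $(0,\infty)$ and $\bX\in\RR^r$ has a compactly supported density. Both densities are known, and $r$ is fixed. The vector $\beps=(\varepsilon_1,\dots,\varepsilon_n)^T$ is centered Gaussian, is independent of the design, and has covariance matrix $\Sigma_n$. The unknown is $\bb=(\beta_1,\dots,\beta_r)^T$.

Model \eqref{model} is the varying coefficient model of Hastie and Tibshirani~(1993). Local polynomial estimators for it were studied by Fan and Zhang~(1999), and penalized series estimators by Klopp and Pensky~(2015). Benhaddou, Chokri and Pinschenat~(2026), cited below as BCP, fit truncated Laguerre series by least squares. Let $\beta_l$ range over a Laguerre--Sobolev ball of regularity $\gamma_l$ and radius $A_l$, and let $\alpha$ be the memory parameter of the errors. The main result of BCP states that the minimax risk is of order
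\begin{equation}\label{rate}
R_n=\sum_{l=1}^rA_l^2\left[\frac{\sigma^2}{A_l^2n^\alpha}\right]^{\frac{2\gamma_l}{2\gamma_l+1}},
\end{equation}
and that least squares attains it. The upper bound is their Theorem~2 with its consequence (24), and the lower bound is their Theorem~3.

Their upper bound depends on a lemma about the expected inverse of the Gram matrix, stated without proof. The usual rigorous substitute is a matrix concentration inequality, which controls the Gram matrix in all directions at once. We observe that only one direction matters. If the small eigenvalues are discarded, the variance is bounded automatically. It remains to show that the discarded eigenvectors are nearly orthogonal to the true coefficient vector, and this follows from the formula for the variance of a sample mean. For the lower bound, BCP combine the Varshamov--Gilbert lemma with a Fano-type lemma. We replace both by a pointwise inequality for a single coefficient.

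The lower bound is proved as stated, with an explicit constant. The upper bound cannot be taken over word for word. It assumes $h\ge m_o>0$ on the whole half-line, which no density satisfies, so as printed it is vacuous. We prove it under a weaker condition that can be met, and we make explicit a condition on $(t,\bX)$ that BCP use tacitly. Moreover, whatever $h$ is, the risk of plain least squares can be infinite. Our bound on the risk is therefore for least squares with a cut-off, and for the plain estimator we obtain the rate \eqref{rate} in probability. We do not treat the results of BCP on single coefficients and on inference.

\section{Estimation Algorithm}

Let $L_k$ be the Laguerre polynomials and $\phi_k(t)=e^{-t/2}L_k(t)$, $k\ge0$. These functions form an orthonormal basis of $L^2(0,\infty)$, so the functions $\tilde\phi_k=\phi_k/\sqrt h$ form one of $L^2(h)$. As in the proofs of BCP, we expand in the latter basis and use the corresponding norm:
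\[
\beta_l=\sum_{k=0}^\infty\theta_{lk}\tilde\phi_k,\qquad
\|\bb\|^2=\sum_{l=1}^r\int_0^\infty\beta_l^2(t)h(t)\,dt=\sum_{l,k}\theta_{lk}^2 .
\]
The Euclidean norm is denoted by $|\cdot|$, and the order on symmetric matrices by $\preceq$.

Fix positive integers $M_1,\dots,M_r$ and put $D=\sum_lM_l$. Index the coordinates of $\RR^D$ by the pairs $(l,k)$ with $0\le k<M_l$. Define the vectors $\Theta=(\theta_{lk})$ and $z=(X_l\tilde\phi_k(t))$ in $\RR^D$. Let $z_i$ be the value of $z$ at the $i$th design point, and let $\Phi$ be the matrix with rows $z_i^T$. Then \eqref{model} reads
\begin{equation}\label{system}
\bY=\Phi\Theta+\brho+\sigma\beps,\qquad
\rho_i=\sum_{l=1}^rx_{li}\sum_{k\ge M_l}\theta_{lk}\tilde\phi_k(t_i).
\end{equation}

Put $G=\Phi^T\Phi/n$, and let $\omega_0$ be the smallest eigenvalue of the known matrix $\mathbf W=\EE[\bX\bX^T]$. Form $G^-$ from the spectral decomposition of $G$ by inverting the eigenvalues that are at least $\omega_0/2$ and replacing the others by zero. Thus $\Pi=I-G^-G$ is the orthogonal projection onto the span of the discarded eigenvectors. The estimator $\widehat\bb$ is given by
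\begin{equation}\label{est}
\widehat\Theta=\frac1nG^-\Phi^T\bY,\qquad
\widehat\beta_l=\sum_{k<M_l}\widehat\theta_{lk}\tilde\phi_k .
\end{equation}
The estimator of BCP, which we denote by $\widehat\bb^{\rm LS}$, has $G^{-1}$ in place of $G^-$. The two coincide when $\Pi=0$.

\medskip
\noindent{\bf Assumption A.1.} For some $0<\alpha\le1$ and $0<c_1\le c_2$ not depending on $n$, the eigenvalues of $\Sigma_n$ lie in $[c_1n^{1-\alpha},c_2n^{1-\alpha}]$.

\noindent{\bf Assumption A.2.} $|\bX|\le K$ almost surely. This only names the radius of the support of $\bX$.

\noindent{\bf Assumption A.3.} The eigenvalues of $\mathbf W$ lie in $[\omega_0,\omega_1]\subset(0,\infty)$, and $\EE[\bX\bX^T\mid t]=\mathbf W$.

\noindent{\bf Assumption A.4.} For some $m_o>0$ and $0\le s<\gamma_o=\min_l\gamma_l$, one has $h(t)\ge m_o(1+t)^{-1-2s}$ for all $t>0$.

\noindent{\bf Assumption A.5.} For given $\gamma_l>0$ and $A_l>0$, the vector $\bb$ lies in
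\[
\cls=\Big\{\bb:\ \sum_{k=0}^\infty(k\vee1)^{2\gamma_l}\theta_{lk}^2\le A_l^2,\quad l=1,\dots,r\Big\}.
\]

\begin{remark}\rm
These assumptions compare with those of BCP as follows.

(a) Their condition $h\ge m_o$ implies A.4 with $s=0$. Unlike theirs, A.4 can be met for every $\gamma_o>0$: take $h(t)=2s(1+t)^{-1-2s}$ with $0<s<\gamma_o$.

(b) The identity in A.3 holds when $\bX$ and $t$ are independent. BCP use it without comment in their equation (26) and in their bound on the Kullback divergence. The upper bound needs some such condition. For instance, if $X_1,X_2$ are independent and uniform on $(0,1)$ and $t=X_2/X_1$, then every multiple of $(t\tilde\phi_0,-\tilde\phi_0)=(\tilde\phi_0-\tilde\phi_1,-\tilde\phi_0)$ produces the same data as $\bb=0$. Our lower bound does not use the identity.

(c) BCP print $A_l$ in the definition of the ball and use $A_l^2$ in deriving the rate. We follow the derivation. For fixed radii the choice affects only constants.

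(d) We do not require stationary errors, and the law of $\beps$ may depend on $n$ arbitrarily. This matters for $\alpha<1$, where A.1 forces the variances to grow with $n$.
\end{remark}

\section{Estimator of the Vector of Functional Coefficients and Its Risk}

For $u\in\RR^D$, write $|u|_s^2=\sum_{l,k}(k\vee1)^{2s}u_{lk}^2$. The first lemma is the only place where the Laguerre basis enters through more than orthonormality. Under the condition $h\ge m_o$ it is immediate from $|\phi_k|\le1$.

\begin{lemma}\label{lem:mom}
Let Assumptions A.2 and A.4 hold. There is a constant $C_0$, depending only on $K$, $m_o$ and $s$, such that for all $u\in\RR^D$,
\[
\EE\big[|z|^2(z^Tu)^2\big]\le C_0D\,|u|_s^2 .
\]
\end{lemma}

The second lemma takes the place of matrix concentration.

\begin{lemma}\label{lem:cut}
Let Assumptions A.2--A.4 hold. Then, for all $u\in\RR^D$,
\[
\EE|\Pi u|^2\le\frac{4C_0}{\omega_0^2}\,\frac Dn\,|u|_s^2 .
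\]
\end{lemma}

Define the noise level $\delta$ and the ideal truncation levels $N_l$ by
\begin{equation}\label{levels}
\delta=\sigma n^{-\alpha/2},\qquad N_l=\left(A_l^2/\delta^2\right)^{\frac1{2\gamma_l+1}},
\qquad\text{so that}\qquad
R_n=\sum_{l=1}^rA_l^2N_l^{-2\gamma_l}=\delta^2\sum_{l=1}^rN_l .
\end{equation}

\begin{theorem}\label{th:up}
Let Assumptions A.1--A.5 hold. For every $n$ and all $M_1,\dots,M_r$, the estimator \eqref{est} satisfies
\begin{equation}\label{up}
\EE\|\widehat\bb-\bb\|^2\le\Big(1+\frac{2\omega_1}{\omega_0}\Big)\sum_{l=1}^rA_l^2M_l^{-2\gamma_l}
+\frac{2c_2}{\omega_0}\,\frac{\sigma^2D}{n^\alpha}
+\frac{4C_0}{\omega_0^2}\,\frac Dn\sum_{l=1}^rA_l^2 .
\end{equation}
In particular, if $M_l\asymp N_l$ for each $l$, then for a constant $C$ not depending on $n$,
\begin{equation}\label{uprate}
\sup_{\bb\in\cls}\EE\|\widehat\bb-\bb\|^2\le CR_n .
\end{equation}
\end{theorem}

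The levels chosen in equation (21) of BCP satisfy $M_l\asymp N_l$. The next statement is not used in the proof of either theorem. It shows that the cut-off cannot simply be omitted, and that it is rarely active.

\begin{proposition}\label{prop}
{\rm(i)} Let Assumption A.1 hold. There is a vector $\bX$, independent of $t$, with i.i.d.\ coordinates and a compactly supported density, such that for every $h$, every $\bb$ and all $n\ge D$,
\[
\EE\tr(\Phi^T\Phi)^{-1}=\infty\qquad\text{and}\qquad\EE\|\widehat\bb^{\rm LS}-\bb\|^2=\infty .
\]
{\rm(ii)} Under Assumptions A.2--A.4,
\[
\PP(\Pi\ne0)\le D\exp\Big(-\frac{\omega_0^2\,n}{8C_0D^{1+2s}}\Big).
\]
\end{proposition}

\begin{remark}\rm
By (i), no satisfiable condition on $h$ alone can give Lemma~1 of BCP, or their bound (24) for $\widehat\bb^{\rm LS}$. Now let $M_l\asymp N_l$, so that $D\asymp n^{\alpha/(2\gamma_o+1)}$. Since $s<\gamma_o$, the probability in (ii) decays faster than any power of $n$. Hence, uniformly over $\cls$,
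\[
\EE\big[\|\widehat\bb^{\rm LS}-\bb\|^2\mathbf 1_{\{\Pi=0\}}\big]\le CR_n
\qquad\text{and}\qquad
\|\widehat\bb^{\rm LS}-\bb\|^2=O_P(R_n).
\]
When $\gamma_o>s+1/2$ this conclusion does not even need (ii). Indeed, summing Lemma~\ref{lem:cut} over the coordinate vectors gives $\PP(\Pi\neq0)\le\EE\tr\Pi=O(D^{2+2s}/n)\to0$.
\end{remark}

\begin{remark}\rm
The last term of \eqref{up} is a bound for $\EE|\Pi\Theta|^2$, which is also at most $\PP(\Pi\ne0)\sum_lA_l^2$. So, by (ii), for $M_l=\lceil N_l\rceil$ and large $n$ the constant in \eqref{uprate} depends only on $\omega_0$, $\omega_1$ and $c_2$.
\end{remark}

\section{Minimax Lower Bounds for the Vector of Functional Coefficients}

Let $\mathcal R(\cls)=\inf_{\tilde\bb}\sup_{\bb\in\cls}\EE\|\tilde\bb-\bb\|^2$, where $\tilde\bb$ ranges over all estimators.

\begin{theorem}\label{th:low}
Let Assumptions A.1 and A.2 hold, and put $w=\sup_{l,k}\EE[X_l^2\tilde\phi_k^2(t)]\le K^2$. For every $n$ such that $\delta\le\min_lA_l$,
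\[
\mathcal R(\cls)\ge\tfrac12\,e^{-w/c_1}R_n .
\]
\end{theorem}

\begin{remark}\rm
Theorems \ref{th:up} and \ref{th:low} together are the minimax theorem: $\mathcal R(\cls)\asymp R_n$, and the estimator \eqref{est} with $M_l\asymp N_l$ attains this rate. As in BCP, the levels depend on the regularities.
\end{remark}

\begin{remark}\rm
Under A.3 one has $w\le\omega_1$. Theorem~3 of BCP can also be read with the basis $\phi_k$ and the unweighted norm of $L^2(0,\infty)$. Our proof covers that reading without change, because $\EE[X_l^2\phi_k^2(t)]\le\EE X_l^2$.
\end{remark}

Cohen, Davenport and Leviatan~(2013) gave the standard analysis of series least squares with random design. They split the risk according to whether $G$ is close to its mean, and control the exceptional event by the matrix Chernoff inequality. Comte and Genon-Catalot~(2020) extended this approach to bases with non-compact support, including the Laguerre basis, with a cut-off on the matrix inversion. These are the results closest to Theorem~\ref{th:up}. Our proof has no exceptional event and imposes no relation between $D$ and $n$.

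Mourtada~(2022) bounded inverse moments of $G$ by a PAC-Bayesian argument under a small-ball condition, and showed that some condition of this kind is necessary. Proposition~\ref{prop}(i) is an instance of that obstruction. Part (ii) is proved by the method of Ahlswede and Winter~(2002).

Mourtada and Rosasco~(2022) avoided matrix concentration for ridge regression with bounded features in a well-specified model, using exchangeability and operator convexity. Concentration is also unnecessary for the classical projection estimator, which replaces $G$ by its mean; see Biau~(2026) for a recent comparison with least squares. Unlike \eqref{est}, neither estimator reduces to least squares when $G$ is well conditioned.

Discarding small singular values is a standard device, used for randomly sampled series by Adcock and Huybrechs~(2020), among others. Identity \eqref{dk} below is the one behind the theorem of Davis and Kahan~(1970). What we add is its use in mean square, one vector at a time, in Lemma~\ref{lem:cut}.

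The proof of Theorem~\ref{th:low} is the hypercube method of Assouad~(1983), carried out directly with the classical Bayes risk for a two-point normal mean; see also Donoho, Liu and MacGibbon~(1990). We claim no novelty for that method.

\section{Proofs}

We use the following classical facts (Szeg\H{o}~(1975), Sections 5.1 and 7.21). For $t\ge0$, with $L_{-1}=0$,
\begin{equation}\label{lag}
|\phi_k|\le1,\qquad tL_k'=k(L_k-L_{k-1}),\qquad(k+1)L_{k+1}=(2k+1-t)L_k-kL_{k-1}.
\end{equation}
For $a\ge0$, the polynomials $L_k^{(a)}$ have generating function $(1-x)^{-a-1}e^{-tx/(1-x)}$, and $L_k^{(0)}=L_k$. They are orthogonal for the weight $t^ae^{-t}$. Their squared norms $\nu_k=\nu_0\prod_{j=1}^k(1+a/j)$ are nondecreasing and of order $(k\vee1)^a$.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:mom}.}
Put $S=\sum_{k<D}\phi_k^2\le D$ and $f_l=\sum_ku_{lk}\phi_k$. Since $|z|^2\le K^2S/h$ and $(z^Tu)^2\le K^2\sum_lf_l^2/h$,
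\begin{equation}\label{mom}
\EE\big[|z|^2(z^Tu)^2\big]\le K^4\sum_{l=1}^r\int_0^\infty\frac Sh\,f_l^2\,dt .
\end{equation}
If $h\ge m_o$, the right side is at most $K^4D|u|^2/m_o$ and the proof ends here. The rest handles the weaker condition A.4.

By \eqref{lag}, $(t\phi_k^2)'=(k+1)\phi_k\phi_{k+1}-k\phi_{k-1}\phi_k$. Summing over $k<D$ and integrating gives $tS(t)=D\int_0^t\phi_{D-1}\phi_D\le D$. Thus $(1+t)S\le2D$, and
\[
S/h\le2Dm_o^{-1}(1+t)^{2s}\le2^{1+2s}Dm_o^{-1}(1+t^{2s}).
\]
Write $(1-x)^{2s}=\sum_jb_jx^j$, and note that $\sum_j|b_j|<\infty$. The generating function gives $L_k=\sum_{j\le k}b_jL^{(2s)}_{k-j}$. By the triangle inequality and orthogonality, with $a=2s$,
\[
\Big(\int_0^\infty t^{2s}f_l^2\,dt\Big)^{1/2}
\le\sum_j|b_j|\Big(\sum_{k\ge j}\nu_{k-j}u_{lk}^2\Big)^{1/2}
\le C_s\Big(\sum_k(k\vee1)^{2s}u_{lk}^2\Big)^{1/2},
\]
where $C_s$ depends only on $s$. Insert the last two bounds in \eqref{mom}. \done

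\noindent{\bf Proof of Lemma \ref{lem:cut}.}
Let $\Gamma=\EE G$. By A.3, its entry at $(l,k),(l',k')$ is $W_{ll'}\mathbf 1_{\{k=k'\}}$. So $\Gamma$ is block diagonal, with one principal submatrix of $\mathbf W$ for each $k$. Hence $\Gamma\succeq\omega_0I$ and $|\Gamma^{-1}u|_s\le|u|_s/\omega_0$.

For fixed $v$, the vector $Gv$ is the average of $n$ independent copies of $z(z^Tv)$, and its mean is $\Gamma v$. Lemma~\ref{lem:mom} therefore gives
\[
\EE|(\Gamma-G)v|^2\le\eta^2|v|_s^2,\qquad\eta^2=C_0D/n .
\]
Let $\kappa\le1$ be the smallest constant such that $(\EE|\Pi u|^2)^{1/2}\le\kappa|u|_s$ for all $u$. Given $u$, put $v=\Gamma^{-1}u$. Since $\Pi$ commutes with $G$,
\begin{equation}\label{dk}
\Pi u=\Pi(\Gamma-G)v+G\Pi v .
\end{equation}
On the range of $\Pi$, the matrix $G$ has norm at most $\omega_0/2$. By Minkowski's inequality,
\[
(\EE|\Pi u|^2)^{1/2}\le\Big(\eta+\frac{\omega_0}2\kappa\Big)|v|_s\le\Big(\frac\eta{\omega_0}+\frac\kappa2\Big)|u|_s .
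\]
Thus $\kappa\le\eta/\omega_0+\kappa/2$, that is, $\kappa\le2\eta/\omega_0$. \done

\noindent{\bf Proof of Theorem \ref{th:up}.}
By Parseval's identity, $\|\widehat\bb-\bb\|^2=b+|\widehat\Theta-\Theta|^2$, where
\[
b=\sum_l\sum_{k\ge M_l}\theta_{lk}^2\le\sum_lA_l^2M_l^{-2\gamma_l}.
\]
Put $H=G^-\Phi^T/n$. Then $H\Phi=I-\Pi$, $\Pi H=0$ and $HH^T=G^-/n\preceq\frac2{n\omega_0}I$. By \eqref{system},
\[
\widehat\Theta-\Theta=H\brho+\sigma H\beps-\Pi\Theta .
\]
The cross terms in the expected square vanish, because $\Pi H=0$ and $\beps$ is centered and independent of the design. By A.3, $\EE|\brho|^2\le n\omega_1b$. Consequently,
\[
\EE|H\brho|^2\le\frac{2\omega_1}{\omega_0}\,b,\qquad
\EE|H\beps|^2=\EE\tr(H\Sigma_nH^T)\le c_2n^{1-\alpha}\,\frac{2D}{n\omega_0}.
\]
Lemma~\ref{lem:cut} bounds $\EE|\Pi\Theta|^2$, since $|\Theta|_s^2\le\sum_lA_l^2$. This proves \eqref{up}. Bound \eqref{uprate} follows from \eqref{levels} and $n^{-1}\le n^{-\alpha}$. \done

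\noindent{\bf Proof of Theorem \ref{th:low}.}
Since $N_l\ge1$, the levels $M_l=\lfloor N_l\rfloor$ satisfy $M_l\ge N_l/2$. Draw the $D$ coefficients $\theta_{lk}$ with $k<M_l$ independently and uniformly from $\{-\delta,\delta\}$, and set the others to zero. Then $\bb\in\cls$, because $\delta^2M_l^{2\gamma_l+1}\le A_l^2$.

Fix an estimator and one of these $D$ indices $j$, and let $T$ be the $j$th coefficient of the estimator. Condition on all coefficients other than $\theta_j$. Write $\EE_+$, $\EE_-$ and $\EE_0$ for expectation when $\theta_j$ equals $\delta$, $-\delta$ and $0$. Moving $\theta_j$ from $0$ to $\pm\delta$ shifts $\bY$ by $\pm\sigma v$, where $v$ is $n^{-\alpha/2}$ times the $j$th column of $\Phi$. The likelihood ratios with respect to $\theta_j=0$ are therefore $e^{\pm\xi-q/2}$, where, under $\theta_j=0$,
\[
\xi=v^T\Sigma_n^{-1}\beps,\qquad q=v^T\Sigma_n^{-1}v,\qquad
\EE_0\xi^2=\EE_0q\le\frac{\EE|v|^2}{c_1n^{1-\alpha}}\le\frac w{c_1}.
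\]
The Cauchy--Schwarz inequality, applied to $2\delta=(\delta-T)+(\delta+T)$, gives
\[
e^\xi(T-\delta)^2+e^{-\xi}(T+\delta)^2\ge\frac{2\delta^2}{\cosh\xi}\ge2\delta^2e^{-\xi^2/2}.
\]
Multiply by $\frac12e^{-q/2}$, take $\EE_0$ and use Jensen's inequality:
\[
\tfrac12\EE_+(T-\delta)^2+\tfrac12\EE_-(T+\delta)^2\ge\delta^2\,\EE_0e^{-(\xi^2+q)/2}\ge\delta^2e^{-w/c_1}.
\]
Average over the other coefficients and sum over $j$. By Bessel's inequality, the average risk of the estimator is at least $D\delta^2e^{-w/c_1}$, and so is its maximal risk. Finally, $D\delta^2\ge R_n/2$ by \eqref{levels}. \done

This completes the proof of the minimax theorem. It remains to prove the statements about the plain estimator.

\medskip
\noindent{\bf Proof of Proposition \ref{prop}.}
(i) Let the $X_l$ be symmetric, with $\PP(|X_l|\le x)=1/\log(e/x)$ for $0<x\le1$. Then A.2 and A.3 hold. A nonzero polynomial in $(t,\bX)$ is almost surely nonzero, so $z$ almost surely avoids any fixed hyperplane through the origin. Hence $\Phi^T\Phi$ is almost surely invertible for $n\ge D$. The trace of its inverse is at least the reciprocal of its first diagonal entry. Restricting to the event $\max_i|x_{1i}|\le x$ and applying Jensen's inequality in the $t_i$, we get
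\[
\EE\tr(\Phi^T\Phi)^{-1}\ge\EE\Big[\Big(\sum_ix_{1i}^2\tilde\phi_0^2(t_i)\Big)^{-1}\Big]\ge\frac1{n\,x^2\log^n(e/x)} .
\]
The right side tends to infinity as $x\to0$. Given the design, the covariance matrix of the least squares coefficients is at least $c_1\sigma^2(\Phi^T\Phi)^{-1}$. So the risk is infinite as well.

(ii) By Lemma~\ref{lem:mom}, $\EE[(zz^T)^2]\preceq VI$ with $V=C_0D^{1+2s}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have, for $\lambda>0$,
\[
\EE e^{-\lambda zz^T}\preceq(1-\lambda\omega_0+\lambda^2V/2)I\preceq e^{-\lambda\omega_0+\lambda^2V/2}I .
\]
The Golden--Thompson inequality states that $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric matrices $P$ and $Q$ (Bhatia~(1997), Section IX.3). Using it to remove the independent summands of $nG=\sum_iz_iz_i^T$ one at a time gives $\EE\tr e^{-\lambda nG}\le De^{n(-\lambda\omega_0+\lambda^2V/2)}$. If $\Pi\ne0$, then $\tr e^{-\lambda nG}\ge e^{-\lambda n\omega_0/2}$. Markov's inequality with $\lambda=\omega_0/(2V)$ gives the claim. \done

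\end{document}
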